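# Multistage Contextual Bandits with Large Action Spaces: Optimal Rates for Concave Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits with continuous actions admit $\sqrt T$ regret, with polynomial dependence on the action dimension, when rewards are linear or concave in the action. We ask whether this remains true when a decision is made in stages and part of the context arrives between them, as in convex stochastic control. It does not, and we determine the rate that replaces it. For concave rewards of Hölder smoothness $\alpha\ge1$, the best regret attainable with polynomial dependence on the dimension, the horizon, and the log-cardinality of the policy class is $T^{(\alpha+1)/(2\alpha+1)}$, up to subpolynomial factors. This is $T^{2/3}$ for Lipschitz rewards and $T^{3/5}$ for rewards with Lipschitz gradients. Our algorithms explore by randomly averaging policies. They compete with any finite policy class under adversarial contexts and rewards. The matching lower bound holds for stochastic, realizable problems with known dynamics and polylogarithmic dimension.

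## 1 Introduction

We study contextual bandits in which the action is assembled over several stages. At each stage the learner sees a new piece of context (e.g., today's demand) and commits to a new block of the action (e.g., today's order). A reward is observed at the end. When the reward is concave in the whole action sequence, this is the learning version of multistage convex stochastic programming, a basic model for inventory, energy and portfolio problems (Lan and Shapiro, 2023). It is also reinforcement learning with continuous actions and exogenous inputs.

For a single stage and linear rewards, Zhu, Foster, Langford and Mineiro (2022) give two algorithms whose cost does not depend on the number of actions. Uniform exploration over a barycentric spanner yields $T^{2/3}$ regret, and a reweighted spanner improves this to $\sqrt T$. They leave open two extensions: rewards that are nonlinear in the action, and reinforcement learning. Concave multistage problems combine the two, and existing results do not determine their statistical complexity.

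- With one stage, realizable concave rewards still admit $\sqrt T$ regret with polynomial dependence on the dimension (Lattimore, 2020; Foster et al., 2021). Like spanners, the exploration distributions used there depend on the entire context. A multistage learner does not have it in time.
- Results for bandit control treat policy classes over which the cost is convex in the policy parameters (Cassel and Koren, 2020; Gradu et al., 2020; Plevrakis and Hazan, 2020). They do not cover general policy classes.

**Contributions.** Let there be $H$ stages with actions in $\mathbb R^d$, and let $\Pi$ be a finite policy class. The *optimal exponent* of a family of problems is the infimum of all $e$ for which regret $\mathrm{poly}(d,H,\log|\Pi|)\cdot T^e$ is attainable. We determine it at every level of smoothness.

| Rewards | Optimal exponent | Upper bound | Lower bound |
|---|---|---|---|
| Bounded and concave | $2/3$ | Theorem 1 | Theorem 3 |
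| Concave and $\alpha$-Hölder, $\alpha\ge 1$ | $\frac{\alpha+1}{2\alpha+1}$ | Theorem 2 | Theorem 3 |
| Affine | $1/2$ | Section 4.1 | classical |

Nonlinearity and multiple stages are each compatible with $\sqrt T$ regret, but together they rule it out. In particular, the improvement from $T^{2/3}$ to $\sqrt T$ in Zhu et al. (2022) has no analogue for concave reinforcement learning, whatever the computational budget.

The exponents are those of *one-dimensional* Hölder bandits without concavity (Kleinberg, 2004; Liu et al., 2021). In this sense, concavity removes all but one dimension from the nonparametric rate.

**Our techniques.** A random convex combination of policies can be drawn before an episode and executed one stage at a time. An average of about $n$ policies reveals the effect of adding one more policy, with variance of order $n$. The exceptions are policies that turn out to be outliers for the realized contexts. We show that outliers have total weight $O(dH/n)$, and that under smoothness their effect can be extrapolated at a total cost of order $n^{-\alpha}$. The lower bound uses an error-correcting code to force every learner into the same tradeoff.

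### 1.1 Organization

Section 2 introduces the model. Section 3 is a warm-up that obtains $T^{2/3}$ regret from concavity alone. Section 4 gives the main algorithm, and Section 5 the matching lower bound. Sections 6 and 7 discuss related work and open questions. Proofs appear in the appendix.

## 2 Problem Setting

Write $D:=dH$. Learning takes place over $T\ge2$ episodes. Before episode $t$, the environment fixes contexts $x_t=(x_{t,1},\dots,x_{t,H})$ and a mean reward function $f_t$. Both may depend on earlier episodes.

At stage $h$, the learner observes $x_{t,h}$ and selects $a_{t,h}\in\mathbb R^d$. The full action $a_t=(a_{t,1},\dots,a_{t,H})$ must lie in a set $\mathcal A(x_t)\subseteq\mathbb R^D$. The learner then observes $r_t\in[0,1]$, whose conditional mean is $f_t(a_t)$.

**Assumption 1 (Concavity).** Each $\mathcal A(x)$ is convex, and each $f_t:\mathcal A(x_t)\to[0,1]$ is concave.

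**Policies and regret.** A *policy* is a map $x\mapsto\pi(x)\in\mathcal A(x)$ whose $h$-th block depends only on the first $h$ contexts. The learner is given an arbitrary finite class $\Pi$ with $|\Pi|\ge2$. Its regret is
$$
\mathbf{Reg}(T):=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big(f_t(\pi(x_t))-f_t(a_t)\big).
$$

**Example 1 (Convex control).** Let a state evolve as
$$s_{h+1}=A(x_{h+1})s_h+B(x_{h+1})a_h+w(x_{h+1}),$$
where $A,B,w$ are known. Let the stage rewards be unknown and concave in $(s_h,a_h)$, and let the constraints on $(s_h,a_h)$ be convex. For fixed contexts the states are affine in the actions, so Assumption 1 holds once the total reward is normalized. Any feedback controller defines a policy, by simulating it on the observed contexts. If the problem is stochastic and $\Pi$ contains an optimal controller, then $\mathbf{Reg}(T)$ is the usual reinforcement learning regret.

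**Smoothness.** For $\alpha\ge1$, put $\bar\alpha:=\lceil\alpha\rceil$.

**Assumption 2 ($\alpha$-Hölder rewards).** We have $\mathcal A(x)=[-2,2]^D$, and $\pi(x)\in[-1,1]^D$ for all $\pi\in\Pi$. All partial derivatives of $f_t$ of order at most $\bar\alpha-1$ are bounded by $1$. Those of order $\bar\alpha-1$ satisfy
$$|\partial^\gamma f_t(a)-\partial^\gamma f_t(a')|\le\|a-a'\|_\infty^{\alpha-\bar\alpha+1}.$$

### 2.1 Additional Notation

We write $C$ for absolute constants, $C_\alpha$ for constants depending only on $\alpha$, and $\kappa$ for quantities of the form $C_\alpha D^{O(\alpha)}$. Their values may change between occurrences. The pseudoinverse of $\Sigma$ is $\Sigma^\dagger$. The random vector $\zeta\in[-1,1]^D$ has independent coordinates with a fixed symmetric $C^\infty$ density.

When discussing one episode we drop $t$, and we condition on the past, $x_t$ and $f_t$. We then write
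$$a^\pi:=\pi(x_t),\qquad \Delta_\pi:=f(a^\pi)-\mathbb Ef(a),$$
where $a$ is the learner's action.

## 3 Warm-Up: Exploration via Policy Averaging

Both of our algorithms maintain a distribution $p$ over $\Pi$, initially uniform. After each episode they compute, for every policy, an estimate $X_\pi$, a bias bound $b_\pi\ge0$ and a second-moment bound $v_\pi\ge0$. The two bounds depend only on $p$ and the contexts. With $c_\pi:=b_\pi+\eta v_\pi$, the update is
$$
p(\pi)\ \leftarrow\ \frac{p(\pi)e^{\eta\hat g_\pi}}{\sum_{\pi'}p(\pi')e^{\eta\hat g_{\pi'}}},\qquad
\hat g_\pi:=\begin{cases}\min\{X_\pi,\frac1{2\eta}\}+c_\pi,&c_\pi<1,\\[2pt] 1,&c_\pi\ge1.\end{cases}\tag{1}
$$
This is exponential weights with optimistic estimates, in the tradition of Auer et al. (2002).

**Lemma 1.** Let $B\ge0$ and $V\ge1$. Suppose that in every episode:

1. $\mathbb EX_\pi\ge\Delta_\pi-b_\pi$ and $\mathbb EX_\pi^2\le v_\pi$ for all $\pi$;
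2. $\sum_\pi p(\pi)\mathbb EX_\pi\le B$, $\ \sum_\pi p(\pi)b_\pi\le B$, and $\sum_\pi p(\pi)v_\pi\le V$.

Then, for a suitable $\eta$, update (1) gives $\mathbf{Reg}(T)\le6\sqrt{VT\log|\Pi|}+4BT$.

Our first algorithm plays a geometrically weighted average of sampled policies. For fixed contexts, the law of this average is the *core* of Bubeck, Lee and Eldan (2017). What matters here is that it can be sampled without knowing future contexts.

> **Algorithm 1: GeometricMix.** Input: $\lambda\in(0,1/2]$. In each episode:
>
> 1. Draw $\pi_0,\pi_1,\ldots$ independently from $p$.
> 2. Play $Z:=\lambda\sum_{j\ge0}(1-\lambda)^ja^{\pi_j}$, one block at a time, and observe $r$.
> 3. Let $S_\pi z:=(1-\lambda)z+\lambda a^\pi$. Let $K$ and $K_\pi$ be the laws of $Z$ and $S_\pi Z$ given the contexts. Put $L_\pi:=dK_\pi/dK$ and $O_\pi:=\{L_\pi>3\}$.
> 4. Apply (1) with $b_\pi:=K_\pi(O_\pi)$, $\ v_\pi:=12\lambda^{-2}\,\mathrm{KL}(K_\pi\|K)$, and
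> $$X_\pi:=\frac r\lambda\Big(L_\pi(Z)\mathbf 1\{Z\notin O_\pi\}-\mathbf 1\{S_\pi Z\notin O_\pi\}\Big).$$

The action is feasible because it is a convex combination of the $a^\pi$. Splitting off the term $j=0$ shows that
$$K=\sum_\pi p(\pi)K_\pi,\tag{2}$$
so the densities $L_\pi$ exist.

**Theorem 1.** Under Assumption 1, Algorithm 1 with suitable parameters has
$$\mathbf{Reg}(T)\le52\,(dHT)^{2/3}(\log|\Pi|)^{1/3}.$$

The theorem needs no Lipschitz condition and no conditioning of the action sets. It also allows constraints that couple the stages. The algorithm is information-theoretic, since we give no efficient way to evaluate $L_\pi$.

**Proof sketch for Theorem 1.** The following inequality controls both the variance of $X_\pi$ and the mass discarded by truncation.

**Lemma 2.** $\sum_\pi p(\pi)\,\mathrm{KL}(K_\pi\|K)\le D\log\frac1{1-\lambda}\le2D\lambda$.

The estimator discards the points $z$ and $S_\pi z$ together. By concavity, this costs only the discarded probability, without a factor of $1/\lambda$. Lemma 1 then applies with $V=O(D/\lambda)$ and $B=O(D\lambda)$.

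## 4 Near-Optimal Algorithms for Smooth Rewards

We now give an explicit algorithm that attains the optimal exponent for every $\alpha$. Section 4.1 states its guarantee, and Section 4.2 its computational cost.

### 4.1 Algorithm and Statistical Guarantees

We replace geometric weights by Dirichlet weights. For a parameter $n>0$, draw independent variables $\Gamma_\pi\sim\mathrm{Gamma}(np(\pi),1)$ and define
$$
Z:=\frac{\sum_\pi\Gamma_\pi a^\pi}{\sum_\pi\Gamma_\pi},\qquad \xi_\pi:=\frac{\Gamma_\pi}{np(\pi)}-1.
$$
The $\xi_\pi$ are independent and centered, with variances $1/(np(\pi))$.

If $\alpha\ge2$ we play $Z$ and set $\bar f:=f$. If $\alpha<2$ we play $Z+\zeta/n$ and set $\bar f:=\mathbb Ef(\cdot+\zeta/n)$. In both cases, the mean reward given the weights is $\bar f(Z)$. The *influence* of a policy is
$$\ell(\pi):=\mathbb E[\bar f(Z)\,\xi_\pi].$$

**Lemma 3.** We have $\sum_\pi p(\pi)\ell(\pi)=0$. Moreover, with $\beta\sim\mathrm{Beta}(1,n)$ independent of $Z$,
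$$
\ell(\pi)=\mathbb E\bar f\big((1-\beta)Z+\beta a^\pi\big)-\mathbb E\bar f(Z)\ \ge\ \frac{\bar f(a^\pi)-\mathbb E\bar f(Z)}{n+1}.
$$

Thus $(n+1)\ell$ is an optimistic surrogate with mean zero, as Lemma 1 requires. Its unbiased estimate $(n+1)r\xi_\pi$ can have average variance of order $n|\Pi|$. We reduce the variance by regressing on polynomials in $a^\pi$.

Taylor's theorem approximates $\ell$ by a polynomial with error $n^{-\alpha}$, which is too large by a factor of $n$. The key lemma recovers this factor from the randomness of $Z$. Define
$$
\phi_\pi:=(1,a^\pi),\qquad \Sigma:=\sum_\pi p(\pi)\phi_\pi\phi_\pi^\top,\qquad \tau_\pi:=\phi_\pi^\top\Sigma^\dagger\phi_\pi .
$$
The leverage scores $\tau_\pi$ satisfy $\tau_\pi\ge1$ and $\sum_\pi p(\pi)\tau_\pi\le D+1$.

**Lemma 4.** There is $\kappa_0=C_\alpha D^{O(\alpha)}$ with the following property. Under Assumption 2, if $n\ge8(\bar\alpha+2)$, then some polynomial $Q$ of degree at most $\bar\alpha+1$ satisfies
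$$|\ell(\pi)-Q(a^\pi)|\le\kappa_0\,n^{-\alpha-1}\,\tau_\pi\qquad\text{for all }\pi\in\Pi.$$

The error scales with leverage, so we fit a separate polynomial for each dyadic range of leverage. Let $\Phi_\pi\in\mathbb R^m$ list the monomials in $a^\pi$ of degree at most $\bar\alpha+1$. Here $m\le(D+1)^{\bar\alpha+1}$. Let $I:=\lceil\log_2T\rceil$.

> **Algorithm 2: DirichletMix.** Input: $\alpha$ and $n\ge8(\bar\alpha+2)$. In each episode:
>
> 1. Draw the weights $\Gamma_\pi$. Play $Z$ (or $Z+\zeta/n$ if $\alpha<2$), one block at a time, and observe $r$.
> 2. For $0\le i<I$, let $\Pi_i:=\{\pi:2^i\le\tau_\pi<2^{i+1}\}$ and $\Sigma_i:=\sum_{\pi\in\Pi_i}p(\pi)\Phi_\pi\Phi_\pi^\top$.
> 3. For $\pi\in\Pi_i$, put $\sigma_\pi^2:=\Phi_\pi^\top\Sigma_i^\dagger\Phi_\pi$ and
> $$X_\pi:=(n+1)\,r\,\Phi_\pi^\top\Sigma_i^\dagger\sum_{\pi'\in\Pi_i}p(\pi')\Phi_{\pi'}\xi_{\pi'},$$
> $$v_\pi:=4n\sigma_\pi^2,\qquad b_\pi:=2^{i+2}\kappa_0n^{-\alpha}\big(1+\sigma_\pi\sqrt{p(\Pi_i)}\big).$$
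> 4. For all remaining policies, put $X_\pi=v_\pi=0$ and $b_\pi=1$. Apply (1).

**Theorem 2.** Let $\alpha\ge1$. Under Assumptions 1 and 2, Algorithm 2 with suitable parameters has
$$
\mathbf{Reg}(T)\le C_\alpha(dH)^{O(\alpha)}\;T^{\frac{\alpha+1}{2\alpha+1}}\,\big(\log T\cdot\log|\Pi|\big)^{\frac{\alpha}{2\alpha+1}}.
$$

**Affine rewards.** If $f$ is affine and we play $Z$, Lemma 3 shows that $\ell(\pi)$ is exactly affine in $a^\pi$. Take $n=1$ and $\Phi_\pi=\phi_\pi$, put all policies in one group, and set $b_\pi=0$. Lemma 1 applies with $B=0$ and $V=4(D+1)$. It gives $\mathbf{Reg}(T)\le12\sqrt{(D+1)T\log|\Pi|}$ for any number of stages.

### 4.2 Computational Efficiency

In each episode, Algorithm 2 evaluates every policy once and uses $O(|\Pi|m^2+m^3\log T)$ arithmetic operations. It never searches or discretizes the action space. As with Exp4 (Auer et al., 2002), the cost is linear in $|\Pi|$. We do not claim oracle efficiency.

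For $\alpha\ge2$ the algorithm plays only convex combinations of the $a^\pi$. It therefore respects every convex constraint that the policies respect.

## 5 Lower Bounds

The upper bounds allow adversarial contexts and rewards. The same rates are necessary in the stochastic, realizable setting.

**Theorem 3.** Let $\alpha\ge1$, and let $H\ge6$ and $1\le L\le T$ be integers. There are a dimension $d$, a context distribution, a policy class $\Pi$ and a class $\mathcal F$ of reward functions $f(x,a)$ that satisfy Assumptions 1 and 2, with
$$
d\le C\,T^{1/H}(H+\log T),\qquad \log|\Pi|,\ \log|\mathcal F|\le C\,L\,(H+\log T),
$$
and that have the following property. Contexts are i.i.d., and the learner knows their distribution, $\Pi$ and $\mathcal F$. For every learner there is $f^\star\in\mathcal F$ such that, under Bernoulli rewards with mean $f^\star(x_t,a_t)$,
$$
\mathbf{Reg}(T)\ \ge\ \frac{T^{\frac{\alpha+1}{2\alpha+1}}\,L^{\frac{\alpha}{2\alpha+1}}}{C_\alpha^{H}\,d^{\,\alpha+1}}.
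$$

Take $H=\lceil\log T/\log\log T\rceil$. Then $d=O(\log^2T)$, the denominator is $T^{o(1)}$, and $\log|\Pi|=O(L\log T)$. The bound therefore matches Theorem 2 in both $T$ and $\log|\Pi|$, up to a factor $T^{o(1)}$. Setting $L=1$ gives our main conclusion.

**Corollary 1.** The optimal exponent is $\frac{\alpha+1}{2\alpha+1}$ under Assumptions 1 and 2, and $\frac23$ under Assumption 1 alone.

The theorem is also informative at a fixed horizon. For Lipschitz rewards, a regret bound of the form $C(H)\,d^{c}\sqrt T\,\mathrm{polylog}(T|\Pi|)$ requires $c\ge H/6-2$.

The hard instances fit Example 1: the state records past actions, and all reward arrives at the last stage. If the $H$ contexts were revealed at the start of the episode, the one-stage result of Foster et al. (2021) would give $\mathrm{poly}(D,\log T)\sqrt{T\log|\mathcal F|}$ regret on the same instances.

**Proof sketch for Theorem 3.** The environment hides one of many candidates, each represented by a short codeword. The learner's first action spreads mass over candidates. Each later context is a random test that eliminates most of them, and a given candidate survives all tests with probability $q$.

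Putting all mass on the hidden candidate gains order $q$. The reward is informative only if the hidden candidate survives and the learner's surviving mass is either spread out or placed on that candidate. We show that, in the $L^2$ sense, only about $q$ units of spread-out mass can survive, whatever the learner does. A concave penalty removes the signal if the learner creates mass along the way.

Each episode therefore yields information of order $q\cdot q^2$. Smoothing the reward at radius $q$ and multiplying it by $q^{\alpha-1}$ makes it $\alpha$-Hölder. The gain becomes $q^\alpha$ and the information becomes $q^{2\alpha+1}$, which gives the stated rate.

## 6 Additional Related Work

**Bandit convex optimization.** The one-point gradient method of Flaxman et al. (2005) has regret $T^{3/4}$. Bubeck et al. (2017) obtain $\sqrt T$ regret using the core together with focus regions and restarts. Algorithm 1 takes the core and identity (2) from that work, and adds the paired truncation and the use of Lemma 2. That lemma is closely related to the dimension formula for self-similar measures of Feng and Hu (2009). We give a direct proof.

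For recent upper and lower bounds on the dimension dependence without contexts, see Bakhtiari et al. (2026) and Rajaraman and Han (2026). In that setting, a polynomial gap from $\sqrt T$ requires the dimension to be polynomial in $T$. Our terminal reward shares an idea with the counterexample to Thompson sampling of Bakhtiari et al. (2025): the optimal action for a wrong hypothesis is uninformative.

**Estimation.** The identities in Lemma 3 are classical properties of Dirichlet distributions (Ferguson, 1973). The least-squares step in Algorithm 2 follows the linear bandit estimator of Dani et al. (2007).

**Convexity in reinforcement learning.** Agrawal and Jia (2019) use convexity in a scalar policy parameter for inventory control. Sinclair et al. (2023) study MDPs with exogenous inputs in which counterfactual rewards can be computed. Dong et al. (2021) find local maxima in nonlinear bandits and model-based reinforcement learning. Work on convex reinforcement learning (e.g., Marin Moreno et al., 2025) concerns objectives that are convex in the occupancy measure, which is a different assumption.

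## 7 Discussion

We have determined the optimal regret exponent for multistage contextual bandits with concave rewards at every level of smoothness. Three questions remain.

- **Oracle efficiency.** Can the rates of Theorem 2 be attained against adversarial rewards without enumerating $\Pi$?
- **Dimension and horizon.** We have not optimized the polynomial factors, or determined the exact tradeoff between $d$ and $T$ at a fixed horizon.
- **Endogenous contexts.** Our algorithms need to know what each policy would have done. It is open how far this can be relaxed for an arbitrary policy class.

## A Proofs and Supporting Results from Section 3

### A.1 Supporting Results

**Proof of Lemma 1.** Take $\eta=\sqrt{\log|\Pi|/(7VT)}$. If $\eta>1/2$, the claimed bound exceeds $T$, so assume $\eta\le1/2$. Then $\eta\hat g_\pi\le1$. We claim that
$$
\Delta_\pi\le\mathbb E\hat g_\pi\le\mathbb EX_\pi+3c_\pi,\qquad \mathbb E\hat g_\pi^2\le2v_\pi+2.\tag{3}
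$$
If $c_\pi<1$, this follows from $0\le X_\pi-\min\{X_\pi,\frac1{2\eta}\}\le\eta X_\pi^2/2$. If $c_\pi\ge1$, then $\hat g_\pi=1\ge\Delta_\pi$, and $\mathbb EX_\pi\ge-1-b_\pi\ge-2c_\pi$, so (3) holds again.

Since $e^u\le1+u+u^2$ for $u\le1$, the usual potential argument gives, for each $\pi$,
$$
\sum_t\hat g_{t,\pi}\le\frac{\log|\Pi|}\eta+\sum_t\sum_{\pi'}p_t(\pi')\big(\hat g_{t,\pi'}+\eta\hat g_{t,\pi'}^2\big).
$$
Taking expectations and using (3) yields $\mathbf{Reg}(T)\le\eta^{-1}\log|\Pi|+7\eta VT+4BT$. Substituting $\eta$ proves the lemma. ∎

**Proof of Lemma 2.** Write $Z=(1-\lambda)Z'+\lambda a^{\pi_0}$, where $Z'\sim K$ is independent of $\pi_0$. The sum to be bounded is the mutual information $\mathsf I(\pi_0;Z)$.

Let $W\sim N(0,\rho^2\mathrm{Id})$ be independent of everything else, and let $\mathsf h$ denote differential entropy. The entropies below are finite because $Z$ is bounded. Adding independent Gaussian noise cannot decrease entropy, so
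$$
\begin{aligned}
\mathsf I(\pi_0;Z+W)&=\mathsf h(Z+W)-\mathsf h\big((1-\lambda)Z'+W\big)\\
&\le\mathsf h(Z+W)-\mathsf h\big((1-\lambda)(Z'+W)\big)=D\log\tfrac1{1-\lambda}.
\end{aligned}
$$
Let $\rho\to0$ and use lower semicontinuity of relative entropy under weak convergence. ∎

### A.2 Proof of Theorem 1

*Bias.* Put $R_\pi:=(f(S_\pi Z)-f(Z))/\lambda$. By concavity, $R_\pi\ge f(a^\pi)-f(Z)\ge-1$. Changing measure in the first term of $X_\pi$ gives
$$\mathbb EX_\pi=\mathbb E\big[R_\pi\mathbf 1\{S_\pi Z\notin O_\pi\}\big].$$
The discarded event has probability $b_\pi$, so
$$\Delta_\pi-b_\pi\le\mathbb EX_\pi\le\mathbb ER_\pi+b_\pi.$$
By (2), $\sum_\pi p(\pi)\mathbb ER_\pi=0$.

Let $\varphi(u):=u\log u-u+1$, so that $\mathrm{KL}(K_\pi\|K)=\int\varphi(L_\pi)\,dK$. We have $\varphi(u)\ge(u-1)^2/6$ on $[0,3]$, and $\varphi(u)\ge2u/5$ for $u\ge3$. Hence
$$b_\pi\le\tfrac52\int_{O_\pi}\varphi(L_\pi)\,dK .$$
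By Lemma 2, we may take $B=5D\lambda$.

*Second moment.* Write
$$
X_\pi=\frac r\lambda\Big((L_\pi(Z)-1)\mathbf 1\{Z\notin O_\pi\}-\mathbf 1\{Z\in O_\pi\}+\mathbf 1\{S_\pi Z\in O_\pi\}\Big).
$$
Since $K(O_\pi)\le b_\pi/3$,
$$
\mathbb EX_\pi^2\le\frac2{\lambda^2}\Big(\int_{O_\pi^c}(L_\pi-1)^2dK+\tfrac43b_\pi\Big)\le\frac{12}{\lambda^2}\mathrm{KL}(K_\pi\|K)=v_\pi.
$$
By Lemma 2, we may take $V=24D/\lambda$.

The theorem is trivial if $\log|\Pi|>DT$. Otherwise, apply Lemma 1 with $\lambda=\frac12(\log|\Pi|/(DT))^{1/3}$. The resulting constant is $6\sqrt{48}+10<52$. ∎

## B Proofs and Supporting Results from Section 4

### B.1 Supporting Results

We work in homogeneous coordinates. Let
$$
Y:=\sum_\pi\Gamma_\pi\phi_\pi,\qquad \mathcal C:=\{y=(y_0,y_{1:D}):y_0>0,\ \|y_{1:D}\|_\infty\le y_0\}.
$$
Then $Y\in\mathcal C$ and $Z=Y_{1:D}/Y_0$. The sum $Y_0\sim\mathrm{Gamma}(n,1)$ is independent of the normalized weights, and hence of $Z$. The *lift* of a function $u$ on $[-1,1]^D$ is the function $y\mapsto u(y_{1:D}/y_0)$ on $\mathcal C$.

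Let $\partial_\pi$ be the directional derivative along $\phi_\pi$. With $E\sim\mathrm{Exp}(1)$, define
$$A_\pi u(y):=\mathbb Eu(y+E\phi_\pi).$$
Size-biasing a gamma variable raises its shape by one, which amounts to adding an independent copy of $E$. Therefore, whenever $u(Y)$ is square integrable,
$$
\mathbb E[\xi_\pi u(Y)]=\mathbb E[(A_\pi-\mathrm{Id})u(Y)].\tag{4}
$$
Integration by parts against $e^{-s}\,ds$ gives
$$
A_\pi-\mathrm{Id}=A_\pi\partial_\pi.\tag{5}
$$
This holds for $C^1$ functions that are bounded, together with their derivative, along each ray $\{y+s\phi_\pi:s\ge0\}$. Every function to which we apply (5) has this property.

**Proof of Lemma 3.** We have $\sum_\pi p(\pi)\xi_\pi=Y_0/n-1$, which is centered and independent of $Z$. This proves the first claim.

Apply (4) to the lift of $\bar f$. This gives the stated identity with $\beta=E/(Y_0+E)$, which is $\mathrm{Beta}(1,n)$ and independent of $Z$. The inequality follows from concavity of $\bar f$ and $\mathbb E\beta=1/(n+1)$. ∎

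The next lemma shows that averaging over $Y$ gains a factor of order $\sqrt{\tau_\pi/n}$ for each of two derivatives. Put $J:=\bar\alpha+2$.

**Lemma 5.** Let $n\ge8J$. Suppose $u$ is $C^2$ on $\mathcal C$ and
$$|\partial^\gamma u(y)|\le M(1+n/y_0)^J\qquad\text{for all }|\gamma|\le2.$$
Then, for every $\pi$ and every $y\in\mathcal C$,
$$|\mathbb E\,\partial_\pi^2u(y+Y)|\le2\cdot5^J(D+2)^2\,M\,\tau_\pi/n.$$

*Proof.* Write $Y=Y'+Y''$ as a sum of two independent copies, each built with $n/2$ in place of $n$. Let $\xi'_\pi$ be the centered weights of $Y'$.

*One derivative.* Let $g$ be a $C^1$ function whose value and first derivatives are bounded by a constant multiple of $(1+n/y_0)^J$. By (5), $\partial_\pi=(A_\pi-\mathrm{Id})(\mathrm{Id}-\partial_\pi)$. Then (4) gives
$$\mathbb E\,\partial_\pi g(Y')=\mathbb E\big[\xi'_\pi\,(g-\partial_\pi g)(Y')\big].$$
Since $\|\phi_\pi\|_\infty\le1$,
$$
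|\langle\phi_\pi,\mathbb E\nabla g(Y')\rangle|\le\sum_{|\gamma|\le1}\big|\mathbb E[\xi'_\pi\,\partial^\gamma g(Y')]\big|.
$$
The variables $\sqrt{np(\pi)/2}\;\xi'_\pi$ are orthonormal. Take the $L^2(p)$ norm over $\pi$ and apply Bessel's inequality to each term:
$$
\big\|\Sigma^{1/2}\,\mathbb E\nabla g(Y')\big\|_2\le\sqrt{2/n}\sum_{|\gamma|\le1}\|\partial^\gamma g(Y')\|_{L^2}.
$$
Each $\phi_\pi$ lies in the range of $\Sigma$, so Cauchy–Schwarz gives, for every $\pi$,
$$
|\mathbb E\,\partial_\pi g(Y')|\le\sqrt{2\tau_\pi/n}\sum_{|\gamma|\le1}\|\partial^\gamma g(Y')\|_{L^2}.\tag{6}
$$
The sum has $D+2$ terms. They are finite because
$$\mathbb E(n/Y_0')^{2J}=\frac{n^{2J}}{\prod_{i=1}^{2J}(n/2-i)}\le4^{2J},$$
which implies $\|(1+n/Y_0')^J\|_{L^2}\le5^J$.

*Two derivatives.* For $z\in\mathcal C$, put $g(z):=\mathbb E\,\partial_\pi u(y+z+Y'')$. For $|\gamma|\le1$, apply (6) to $\partial^\gamma u(y+z+\cdot)$ and $Y''$. Shifting by $y+z$ only increases the first coordinate, so
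$$|\partial^\gamma g(z)|\le\sqrt{2\tau_\pi/n}\,(D+2)\,5^JM.$$
Applying (6) once more, to $g$ and $Y'$, proves the claim. ∎

**Proof of Lemma 4.**

*Step 1: a decomposition.* We construct $\bar f=f_{\mathrm s}+f_{\mathrm r}$ on $[-1,1]^D$ such that
$$
|\partial^\gamma f_{\mathrm s}|\le\kappa\max\{1,n^{|\gamma|-\alpha}\}\quad(|\gamma|\le J),\qquad
|\partial^\gamma f_{\mathrm r}|\le\kappa\,n^{|\gamma|-\alpha}\quad(|\gamma|\le2).\tag{7}
$$

For $1\le i\le\bar\alpha$, the function $\mathbb Ef(\cdot+i\zeta/n)$ satisfies the first bound. This is immediate when $|\gamma|<\bar\alpha$. Otherwise, place $\bar\alpha-1$ derivatives on $f$ and the rest on the density of $i\zeta/n$. The differentiated density has integral zero and $L^1$ norm at most $C_\alpha n^{|\gamma|-\bar\alpha+1}$. On its support, the differentiated $f$ varies by at most $C_\alpha n^{-(\alpha-\bar\alpha+1)}$. The product is $C_\alpha n^{|\gamma|-\alpha}$.

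If $\alpha<2$, we may therefore take $f_{\mathrm s}=\bar f$ and $f_{\mathrm r}=0$.

If $\alpha\ge2$, we may assume that $f$ is $C^\infty$. Indeed, mollifying at a vanishing scale preserves the Hölder bounds on $[-\frac32,\frac32]^D$. The conclusion passes to the limit because $\Pi$ is finite. Set
$$
f_{\mathrm r}(a):=\mathbb E\sum_{i=0}^{\bar\alpha}(-1)^i\binom{\bar\alpha}if(a+i\zeta/n),\qquad f_{\mathrm s}:=f-f_{\mathrm r}.
$$
Then $f_{\mathrm s}$ is a fixed linear combination of the smoothed functions above, so it satisfies (7). A difference of order $\bar\alpha$ annihilates polynomials of degree less than $\bar\alpha$. Taylor's theorem applied to $\partial^\gamma f$ therefore gives the bound on $f_{\mathrm r}$. In the remaining case $|\gamma|=\alpha=2$, the bound follows from boundedness of the second derivatives.

*Step 2: lifting.* Let $F_{\mathrm s}$ and $F_{\mathrm r}$ be the lifts of $f_{\mathrm s}$ and $f_{\mathrm r}$. By the chain rule, an order-$j$ partial derivative of a lift equals $y_0^{-j}$ times a combination of partial derivatives of order at most $j$ of the original function. For $j\le J$, the absolute values of the coefficients sum to at most $\kappa$ on $\mathcal C$. Hence (7) gives
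$$|\partial^\gamma F(y)|\le\kappa\,n^{-\alpha}(n/y_0)^{|\gamma|}$$
in two cases: for $F=F_{\mathrm r}$ and $|\gamma|\le2$, and for $F=F_{\mathrm s}$ and $\bar\alpha\le|\gamma|\le J$. Both $F_{\mathrm r}$ and $\partial_\pi^{\bar\alpha}F_{\mathrm s}$ thus satisfy the hypothesis of Lemma 5 with $M=\kappa n^{-\alpha}$.

*Step 3: expansion.* Iterating (5) gives, for every $j\ge1$,
$$A_\pi-\mathrm{Id}=\partial_\pi+\dots+\partial_\pi^{j}+A_\pi\partial_\pi^{j+1}.$$
Use $j=1$ for $F_{\mathrm r}$ and $j=\bar\alpha+1$ for $F_{\mathrm s}$. By (4),
$$
\ell(\pi)=\Big[\mathbb E\,\partial_\pi F_{\mathrm r}(Y)+\sum_{j=1}^{\bar\alpha+1}\mathbb E\,\partial_\pi^jF_{\mathrm s}(Y)\Big]
+\mathbb E\,\partial_\pi^2\big(F_{\mathrm r}+\partial_\pi^{\bar\alpha}F_{\mathrm s}\big)(E\phi_\pi+Y).
$$
The bracket is a polynomial in $a^\pi$ of degree at most $\bar\alpha+1$, whose coefficients do not depend on $\pi$. Conditioning on $E$ and applying Lemma 5 bounds the last term by $\kappa n^{-\alpha-1}\tau_\pi$ in absolute value. ∎

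### B.2 Proof of Theorem 2

Choose $n=(T/(I\log|\Pi|))^{1/(2\alpha+1)}$. It suffices to prove $\mathbf{Reg}(T)\le\kappa Tn^{-\alpha}$. This is trivial if $n<8J$, so assume $n\ge8J$.

On $[-1,1]^D$ we have $|f-\bar f|\le Dn^{-\alpha}$. For $1<\alpha<2$ this uses $\mathbb E\zeta=0$. We may therefore apply Lemma 1 to the reward functions $\bar f_t$ and actions $Z$, at an additional cost of $DTn^{-\alpha}$. Below, $\Delta_\pi$ refers to $\bar f$. Put $g_\pi:=(n+1)\ell(\pi)$. By Lemma 3,
$$g_\pi\ge\Delta_\pi\ge-1,\qquad \sum_\pi p(\pi)g_\pi=0.$$

*Bias.* Let $\mathsf P_i$ be the orthogonal projection, in $L^2(p)$ restricted to $\Pi_i$, onto polynomials in $a^\pi$ of degree at most $\bar\alpha+1$. Since $\mathbb E[r\xi_{\pi'}]=\ell(\pi')$, we have $\mathbb EX_\pi=(\mathsf P_ig)_\pi$ for $\pi\in\Pi_i$.

By Lemma 4, $g$ differs from such a polynomial by a function $e$ with $|e|\le\varepsilon_i:=2^{i+2}\kappa_0n^{-\alpha}$ on $\Pi_i$. Cauchy–Schwarz gives $|(\mathsf P_ie)_\pi|\le\sigma_\pi\varepsilon_i\sqrt{p(\Pi_i)}$. Hence $|\mathbb EX_\pi-g_\pi|\le b_\pi$, and so
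$$\Delta_\pi-b_\pi\le\mathbb EX_\pi\le g_\pi+b_\pi.$$
These inequalities also hold for the remaining policies, where $X_\pi=0$ and $b_\pi=1$. In particular, $\sum_\pi p(\pi)\mathbb EX_\pi\le\sum_\pi p(\pi)b_\pi$.

The remaining policies have $\tau_\pi\ge T$, so their total weight is at most $(D+1)/T$. Also $\sum_{\pi\in\Pi_i}p(\pi)\sigma_\pi^2\le m$ and $\sum_i2^ip(\Pi_i)\le D+1$. Therefore
$$
\sum_\pi p(\pi)b_\pi\le4\kappa_0(1+\sqrt m)(D+1)\,n^{-\alpha}+\frac{D+1}T=:B.
$$

*Second moment.* The $\xi_{\pi'}$ are independent and centered, and $|r|\le1$. Thus
$$\mathbb EX_\pi^2\le(n+1)^2\sigma_\pi^2/n\le v_\pi,\qquad \sum_\pi p(\pi)v_\pi\le4nmI=:V.$$

Our choice of $n$ gives $\sqrt{nIT\log|\Pi|}=Tn^{-\alpha}\ge1$. Lemma 1 now yields $\mathbf{Reg}(T)\le\kappa Tn^{-\alpha}$. ∎

## C Proofs and Supporting Results from Section 5

Notation introduced in this appendix is local to it. Let $k:=H-1\ge5$. By Bertrand's postulate, there is a prime $P$ with
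$$144\le P\cdot(T/L)^{-\frac1{(2\alpha+1)k}}\le288.$$
Put $q:=P^{-k}$ and $\mu:=2/P$. The set of *candidates* is $\mathcal I:=\mathbb F_P^{3k}$, of size $N=q^{-3}$.

### C.1 Supporting Results

**Codewords.** Let $M:=\lceil3P\log N\rceil$. Choose $e_1,\dots,e_M\in\mathbb F_P^{3k}$ such that every nonzero $i\in\mathcal I$ satisfies $\langle e_j,i\rangle=0$ for at most $\mu M$ indices $j$. Such a choice exists: for uniformly random $e_j$, the Chernoff bound gives failure probability at most $e^{-M/(3P)}\le1/N$ for each of the $N-1$ nonzero candidates.

Set $d:=MP$, and index coordinates by $c=(j,\beta)\in[M]\times\mathbb F_P$. The codeword $u_i\in\{0,1\}^d$ is defined by $u_i(j,\beta):=\mathbf 1\{\langle e_j,i\rangle=\beta\}$. Thus
$$\langle u_i,u_i\rangle=M,\qquad \langle u_i,u_l\rangle\le\mu M\quad(i\ne l).$$

**Contexts.** The first context is a uniform index $z\in[L]$. For $h\ge2$, the context is a *test* $c_h=(j_h,\beta_h)$. Here $j_h$ is uniform among indices for which $e_j$ lies outside the span of $e_{j_2},\dots,e_{j_{h-1}}$, and $\beta_h$ is independent and uniform. Candidate $i$ *passes* test $c$ if $u_i(c)=1$. It *survives* if it passes all $k$ tests.

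The span is a proper subspace, so it is orthogonal to some nonzero candidate. It therefore excludes at most $\mu M$ indices. We obtain two facts.

- **(F1)** Each candidate survives with probability $q$. Exactly $qN$ candidates survive, because the tested vectors are linearly independent.
- **(F2)** Given the earlier tests, two distinct candidates both pass the next test with probability at most $\mu/((1-\mu)P)\le9/(4P^2)$.

**Spread-out mass.** For $w\in\mathbb R_+^{\mathcal I}$, let $Uw:=\sum_iw_iu_i$. Let $w^c$ be $w$ with the candidates that fail $c$ set to zero. Put $\nu(w):=\|w\|_1-\|w\|_\infty$. For $y,y'\in\mathbb R^d$, define
$$
b(y):=\frac{\langle\mathbf 1,y\rangle}M,\qquad m_i(y):=\frac{\langle\mathbf 1-u_i,y\rangle}M,\qquad m(y):=\min_im_i(y),
$$
$$
v_c(y,y'):=\min_{w\ge0}\big\{\|y-Uw\|_\infty+\|y'-Uw^c\|_\infty\big\}.
$$
The functions $b,m_i,m$ are $P$-Lipschitz in $\ell_\infty$, and
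$$(1-\mu)\nu(w)\le m(Uw)\le\nu(w).\tag{8}$$
The function $v_c$ is convex and $2$-Lipschitz. It measures how far $y'$ is from the part of $y$ that passes $c$.

**Lemma 6.** For every $y\in\mathbb R^d$ there is a function $\theta_y$ from tests to $[0,2]$ such that
$$m(y')\le\theta_y(c)\,m(y)+4P\,v_c(y,y')\qquad\text{for all }c\text{ and }y'.$$
If $c$ is the next test, then $\mathbb E\,\theta_y(c)^2\le(12/P)^2$, conditionally on any earlier tests.

*Proof.* Let $w\ge0$ minimize $\|y-Uw\|_\infty$, taking the minimizer of least Euclidean norm. Note that $w$ does not depend on $c$. With $0/0:=0$, set
$$\theta_y(c):=\frac{\nu(w^c)/\nu(w)+4\mu}{1-\mu}.$$
Since $\nu(w^c)\le\nu(w)$, we have $\theta_y(c)\le2$.

*Representations are nearly unique.* Let $w'$ attain $v:=v_c(y,y')$, and put $\delta:=w'-w$. Then $\|U\delta\|_\infty\le2v$. Taking inner products of $U\delta$ with $u_i/M$ and with $\mathbf 1/M$ gives
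$$\|\delta\|_\infty\le2v+\mu\|\delta\|_1,\qquad \Big|\sum_i\delta_i\Big|\le2Pv.$$
Since $\delta_i\ge-w_i$, the negative parts of $\delta$ sum to at most $\nu(w)+\|\delta\|_\infty$. Hence
$$\|\delta\|_1\le2Pv+2\nu(w)+2\|\delta\|_\infty.$$
Using $\mu P=2$ and $\mu\le1/4$, we conclude that $\|\delta\|_\infty\le12v+4\mu\nu(w)$.

*The pointwise bound.* We have $\|(w')^c\|_1=(Uw')(c)\le\|w^c\|_1+2v$. Also $\|(w')^c\|_\infty\ge\|w^c\|_\infty-\|\delta\|_\infty$. By (8),
$$
m(y')\le\nu((w')^c)+Pv\le\nu(w^c)+4\mu\nu(w)+(P+14)v.
$$
Again by (8), $(1-\mu)\nu(w)\le m(y)+Pv$. Therefore
$$m(y')\le\theta_y(c)\big(m(y)+Pv\big)+(P+14)v\le\theta_y(c)m(y)+4Pv.$$

*The second moment.* Obtain $\tilde w$ from $w$ by lowering a largest entry to the value of the second largest. Then $\|\tilde w\|_1\le2\nu(w)$, and $\nu(\tilde w^c)=\nu(w^c)$ for every $c$. Moreover,
$$
\nu(\tilde w^c)^2\le\|\tilde w^c\|_1^2-\|\tilde w^c\|_2^2=\sum_{i\ne l}\tilde w_i\tilde w_l\,u_i(c)u_l(c).
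$$
By (F2), $\mathbb E\nu(w^c)^2\le9\nu(w)^2/P^2$. Minkowski's inequality gives $\|\theta_y\|_{L^2}\le11/((1-\mu)P)\le12/P$. ∎

For $a=(a_1,\dots,a_H)$, define
$$
v(a):=\sum_{h=2}^Hv_{c_h}(a_{h-1},a_h),\qquad \Theta:=\prod_{h=2}^H\theta_{a_{h-1}}(c_h),\qquad \Lambda:=2^{k+1}P.
$$
A *rule* is any way of choosing $a\in[-2,2]^D$ in which $a_h$ depends only on $c_2,\dots,c_h$. Iterate Lemma 6 and use $m(a_1)\le2P$. Under every rule,
$$
m(a_H)-\Lambda v(a)\le2P\Theta,\qquad \mathbb E\Theta^2\le144^kq^2.\tag{9}
$$
The second inequality uses the fact that $a_{h-1}$ is chosen before $c_h$ is revealed.

**Rewards.** Given the tests, define functions on $\mathbb R^D$ by
$$
\psi(a):=\tfrac12b(a_H)-\Lambda v(a),\qquad \chi_l(a):=m_l(a_H)-\tfrac12b(a_H),
$$
$$
g_\varnothing:=\min\big\{0,\ \psi,\ \min_l\chi_l\big\},\qquad g_i:=\min\big\{\psi,\ \min_{l\ne i}\chi_l\big\}.
$$
All are concave and vanish at $0$. Each $\chi_l$ is $P/2$-Lipschitz in $\ell_\infty$. All the functions are $G$-Lipschitz with $G:=4^kP$, because $P/2+2k\Lambda\le G$ for $k\ge5$.

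Let $\rho:=q/(8G)$, and write $\tilde g(a):=\mathbb Eg(a+\rho\zeta)$. Smoothing preserves concavity and changes values by at most $q/8$. Define
$$
\delta_i:=(\tilde g_i-\tilde g_\varnothing)\mathbf 1\{i\text{ survives}\},\qquad
f_i:=\tfrac12+\epsilon(\tilde g_\varnothing+\delta_i),\qquad f_\varnothing:=\tfrac12+\epsilon\tilde g_\varnothing,
$$
where $\epsilon:=\rho^{\alpha-1}/(C_\alpha DG^2)$ for a large enough $C_\alpha\ge1$.

For fixed tests, $f_i$ is either $\frac12+\epsilon\tilde g_i$ or $\frac12+\epsilon\tilde g_\varnothing$, so it is concave. On $[-2,2]^D$ its values lie in $[\frac14,\frac34]$, since $3G\epsilon\le\frac14$.

To check smoothness, place one derivative on $g$ and the rest on the density of $\rho\zeta$. This gives $|\partial^\gamma\tilde g|\le C_\alpha G\rho^{1-|\gamma|}$ for $1\le|\gamma|\le\bar\alpha$. For $\alpha>1$ and $|\gamma|=\bar\alpha-1$, it follows that
$$
|\partial^\gamma\tilde g(a)-\partial^\gamma\tilde g(a')|\le C_\alpha DG\rho^{2-\bar\alpha}\min\Big\{1,\frac{\|a-a'\|_\infty}\rho\Big\}\le C_\alpha DG\rho^{1-\alpha}\|a-a'\|_\infty^{\alpha-\bar\alpha+1}.
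$$
For $\alpha=1$, it suffices that $\tilde g$ is $G$-Lipschitz. Hence each $f_i$ satisfies Assumption 2.

**Lemma 7.** Let $\pi_i$ play $u_i$ until candidate $i$ first fails a test, and $0$ from that stage on. Under $\pi_i$, we have $\mathbb E[\tilde g_\varnothing+\delta_i]\ge q/4$.

*Proof.* Along $\pi_i$ we have $v=0$. If $i$ survives, then $a_H=u_i$ and $g_i\ge\frac12-\mu\ge\frac38$. Otherwise $a_H=0$ and $g_\varnothing=0$. By (F1), the expectation before smoothing is at least $3q/8$. Smoothing costs at most $q/8$. ∎

**Lemma 8.** Let $A:=4P^2\,144^k$. Under every rule, $0\le\delta_i\le3P$ and
$$\frac1N\sum_i\mathbb E\,\delta_i^2\le Aq^3.$$

*Proof.* On $[-3,3]^D$ we have $|\chi_l|\le3P/2$, so $0\le g_i-g_\varnothing\le3P$.

Let $\hat\imath(a)$ minimize $\chi_l(a)$ over $l$, with ties broken in a fixed order. Put $g:=\min\{\psi,\min_l\chi_l\}$. If $i\ne\hat\imath(a)$, then
$$g_i(a)-g_\varnothing(a)=\max\{g(a),0\}.$$
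For the action chosen by the rule, bounding a minimum by an average and using (9) gives
$$g(a)\le\tfrac12\big(m(a_H)-\Lambda v(a)\big)\le P\Theta.$$
Since $g$ is $G$-Lipschitz, $g(a+\rho\zeta)\le P\Theta+q/8$. With $\varpi_i:=\Pr_\zeta[\hat\imath(a+\rho\zeta)=i]$, we obtain
$$\delta_i\le(P\Theta+q/8)\,\mathbf 1\{i\text{ survives}\}+3P\varpi_i.$$
Now $\sum_i\varpi_i^2\le1$, exactly $qN$ candidates survive, and $1/N=q^3$. Hence
$$\frac1N\sum_i\delta_i^2\le3\Big(qP^2\Theta^2+\frac{q^3}{64}+9P^2q^3\Big).$$
Take expectations and apply (9). ∎

### C.2 Proof of Theorem 3

*The instance.* For each $(i_1,\dots,i_L)\in\mathcal I^L$, let $\mathcal F$ contain the function that equals $f_{i_z}$ when the first context is $z$. Let $\Pi$ contain the policy that follows $\pi_{i_z}$ in that case. We have $\log N=3k\log P\le\log T+3k\log288$, and $P^2\le CT^{2/(3k)}\le CT^{1/H}$. The stated bounds on $d$, $|\Pi|$ and $|\mathcal F|$ follow.

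Draw the indices $i_1,\dots,i_L$ independently and uniformly. By conditioning on its random seed, we may assume that the learner is deterministic.

Fix $z$ and all indices other than $i_z$. Let $\mathbb P_i$ be the law of the interaction when $i_z=i$. Let $\mathbb P_\varnothing$ be its law when $f_\varnothing$ is used for $z$. Let $\omega_t$ be the rule that the learner would follow in episode $t$ if the first context were $z$. It is determined by the earlier episodes. Write $\mathbb E^\omega$ for expectation over one sequence of tests under the rule $\omega$.

*The interaction reveals little.* For Bernoulli laws with means in $[\frac14,\frac34]$, relative entropy is at most $\frac{16}3$ times the squared difference of the means. The context $z$ occurs with probability $1/L$. The chain rule and Lemma 8 give
$$
\frac1N\sum_i\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_i)\le\frac{16}3\cdot\frac TL\,\epsilon^2Aq^3\le\frac{64}{3D^2P^2}.
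$$
The last step uses $\epsilon\le q^{\alpha-1}/(DG^2)$, $\ A/G^4\le4/P^2$, and $q^{2\alpha+1}T/L\le1$. By Pinsker's and Jensen's inequalities, and because $D\ge P^2\ge192$,
$$
\frac1N\sum_i\mathrm{TV}(\mathbb P_\varnothing,\mathbb P_i)\le\frac4{DP}\le\frac1{48P}.\tag{10}
$$

*The learner gains little.* Put $W_i(\omega):=\mathbb E^\omega\delta_i$. Since $\delta_i$ vanishes unless $i$ survives,
$$0\le W_i(\omega)\le3Pq,\qquad W_i(\omega)\le\sqrt{q\,\mathbb E^\omega\delta_i^2}.$$
By Lemma 8 and Jensen's inequality, every rule satisfies
$$
\frac1N\sum_iW_i(\omega)\le\sqrt A\,q^2=2P\Big(\frac{12}P\Big)^kq\le2P^{-3/2}q\le\frac q{16}.
$$
Combining this with (10), for every $t$,
$$
\frac1N\sum_i\mathbb E_iW_i(\omega_t)\le\frac1N\sum_i\mathbb E_\varnothing W_i(\omega_t)+\frac{3Pq}{48P}\le\frac q8.
$$

*Conclusion.* Average over $z$ and the other indices. Since $\tilde g_\varnothing\le0$, the learner's expected reward in each episode is at most $\frac12+\epsilon q/8$. By Lemma 7, the policy with the true indices earns at least $\frac12+\epsilon q/4$. Some $f^\star\in\mathcal F$ therefore has
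$$
\mathbf{Reg}(T)\ge\frac{T\epsilon q}8\ge\frac{Tq^\alpha}{C_\alpha DG^{\alpha+1}}.
$$
Finally, $q\ge288^{-k}(L/T)^{1/(2\alpha+1)}$. Since $P\le\sqrt d$, we also have $DG^{\alpha+1}\le C_\alpha^Hd^{\,\alpha+1}$. Substituting these two bounds proves the theorem. ∎
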